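\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\normp}[1]{|\!|\!|{#1}|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\rev}{rev}

\begin{document}

\title{Sharp Limits on Backward Stable Trimming of Generalized Linearizations of Tall Matrix Polynomials}
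\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Bora showed that generalized linearizations of an $m\times n$ matrix polynomial of grade $k\ge2$, $m>n$, can be trimmed to globally backward stable pencils with $kn$ columns and $kn+(m-n)$ rows. For complex polynomials we determine exactly how much further trimming can go. A pencil with $kn+p$ rows, $1\le p\le m-n$, is formed by multiplying the companion form on the left by a matrix that may depend arbitrarily on the polynomial. Perturbations are measured relative to the norm of that matrix, and the elementary divisors and right minimal indices are to be recovered. In exact arithmetic $p=1$ suffices. We prove that a backward error bound proportional to the perturbation, uniformly over all polynomials of unit norm, is attainable if and only if
\[
p\ \ge\ \min\Big\{m-n,\ k(n-1)+\Big\lfloor\frac{k+1}{n+1}\Big\rfloor\Big\}.
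\]
A uniform bound that merely tends to zero with the perturbation is attainable if and only if $p\ge\min\{m-n,\,k(n-1)-1\}$. The positive results are obtained by random trimming, and the constant in the proportional bound is polynomial in $k$ and $n$. For $n=1$ it follows that a uniformly backward stable reduction of the greatest common divisor of many polynomials of grade $k$ needs exactly $\lceil k/2\rceil+1$ linear combinations of them, although two suffice in exact arithmetic.
\end{abstract}

\section{Introduction}

Let $P(\lambda)=\sum_{l=0}^k\lambda^lA_l$ be a complex $m\times n$ matrix polynomial of grade $k\ge2$ with $m>n$. The eigenvalues of such tall polynomials describe the zeros and unobservable modes of linear systems. For $n=1$ they are the common roots of $m$ scalar polynomials. They are usually computed from a pencil with the same elementary divisors~\cite{GLR}, and one would like this pencil to be as small as numerical stability permits.

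The vector space $\LL_1(P)$ of potential linearizations was introduced in~\cite{MMMM} for regular polynomials and studied in~\cite{DDM09} for square singular ones. Das and Bora~\cite{DB} extended it to the rectangular case, where its members have size $km\times kn$. They showed that almost every member is a generalized linearization (g-linearization), and that it can be \emph{trimmed}, by multiplication on the left with a constant matrix, to a strong linearization with $kn+(m-n)$ rows. No Fiedler or block Kronecker linearization is smaller. Building on~\cite{VD,DLPV}, they also proved that suitable trimmed pencils are globally backward stable: the whole eigenstructure of a slightly perturbed pencil corresponds to that of a single polynomial close to $P(\lambda)$.

The number of columns cannot be lowered in general, since $P(\lambda)$ may have $kn$ eigenvalues. There are good reasons, however, to expect that many more rows could be removed. The greatest common divisor of many polynomials is that of two random linear combinations of them~\cite{GG}. Random projections of singular pencils and polynomials retain the true eigenvalues~\cite{HMP2,HMP}, and for pencils Kressner and Plestenjak~\cite{KP} showed that, with high probability, they do little harm to the conditioning of simple eigenvalues. These results concern exact arithmetic or individual eigenvalues. Recent backward error bounds for scaled companion forms~\cite{Perez} likewise concern individual eigenpairs. We know of no earlier lower bound on the number of rows needed for global backward stability.

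The purpose of this paper is to find that number. We consider all pencils obtained by trimming a member of $\LL_1(P)$ to $kn+p$ rows, where $1\le p\le m-n$, and call $p$ the \emph{excess}. Each such pencil is a constant matrix $G$ times the companion form. We allow $G$ to depend on $P(\lambda)$ in any way, normalize both, and perturb the pencil by at most $u$. The backward error is the distance from $P(\lambda)$ to the polynomials that account for the elementary divisors and right minimal indices of the perturbed pencil. Left minimal indices are left out because deleting rows changes their number. Put
\begin{equation}\label{thresholds}
p_0:=k(n-1)-1,\qquad p_1:=k(n-1)+\Big\lfloor\frac{k+1}{n+1}\Big\rfloor .
\end{equation}
The case $p=m-n$ is that of~\cite{DB}. For $1\le p<m-n$ our main result, Theorem~\ref{main}, gives the following worst-case behaviour of the best trimming.
\begin{center}
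\begin{tabular}{ll}
$p<p_0$: & the backward error does not tend to zero with $u$;\\
$p_0\le p<p_1$: & it is $O(u^{1/(k+1)})$ but not $O(u)$;\\
$p\ge p_1$: & it is $O(u)$, with a constant polynomial in $k$ and $n$.
\end{tabular}
\end{center}
Thus, when $m-n\le p_1$, not even one row can be trimmed from the linearizations of~\cite{DB} without losing uniform backward stability. For quadratic polynomials this includes all $m\le3n-2$. When $m-n>p_1$, the least number of rows is $kn+p_1$. The loss of stability cannot be seen from one eigenpair at a time, since excess $p=1$ already suffices to make each finite eigenpair backward stable (Remark~\ref{single}).

The lower bounds come from two explicit families of polynomials whose rows are monomials. The upper bounds use the geometry of rank deficient block Hankel matrices and the estimate of Beltr\'an and Pardo~\cite{BP} for tubes around projective varieties. The dimension count behind $p_1$ is the classical one for secant varieties of rational normal scrolls~\cite{CJ}. What is new is that this count decides backward stability, even for trimmings adapted to $P(\lambda)$.

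\section{Definitions and notations}

All matrices are complex. Throughout, $k\ge2$, $m>n\ge1$, $1\le p\le m-n$, and
\[
N:=kn,\qquad K:=(k+1)n,\qquad w:=n+p,\qquad t:=K-w=N-p .
\]
Since $Kn/(n+1)=(k+1)(n-1)+(k+1)/(n+1)$, we have $n+p_1=\lfloor Kn/(n+1)\rfloor+1$. Therefore
\begin{equation}\label{tform}
p\ge p_0\iff t\le k+1,\qquad\qquad p\ge p_1\iff t(n+1)<K .
\end{equation}
In particular, $p\ge p_1$ implies $t\le k$.

The polynomials $P,Q,R$ always have $n$ columns and grade $k$. The corresponding bold letter denotes the coefficient matrix, so that $\bP=[A_0\ \cdots\ A_k]$ has $K$ columns. We set $\normp{P}:=\|\bP\|_F$ and use the same norm for pencils. The space of $1\times n$ polynomials of grade $k$ is denoted by $\cV$ and identified with $\C^{1\times K}$. The orthogonal projector onto a subspace $\cU$ is $\Pi_\cU$.

The normal rank $\nrank R$ is the rank over $\C(\lambda)$. The infinite elementary divisors of $R(\lambda)$ are those of $\rev_kR(\lambda):=\lambda^kR(1/\lambda)$ at zero. The term \emph{elementary divisors} always includes the infinite ones. The sum of their degrees, which is the number of eigenvalues counted with multiplicity, is denoted by $\nu(R)$. The same notions apply to pencils, with grade one.

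We order the powers of $\lambda$ increasingly, which differs from~\cite{DB} by fixed permutations. The first companion form of $P(\lambda)$ is then
\begin{equation}\label{comp}
C_P(\lambda)=\begin{bmatrix}A(\lambda)\\ B(\lambda)\end{bmatrix}
=\left[\begin{array}{cccc}
A_0&\cdots&A_{k-2}&A_{k-1}+\lambda A_k\\ \hline
\lambda I_n&-I_n&&\\
&\ddots&\ddots&\\
&&\lambda I_n&-I_n
\end{array}\right].
\end{equation}
It has the same elementary divisors and left minimal indices as $P(\lambda)$, and its right minimal indices are those of $P(\lambda)$ increased by $k-1$~\cite{DDM14}.

\begin{definition}
A polynomial $Q(\lambda)$ \emph{matches} a pencil $T(\lambda)$ if they have the same elementary divisors and the right minimal indices of $T(\lambda)$ are those of $Q(\lambda)$ increased by $k-1$.
\end{definition}

We need the following case of~\cite[Theorem 6.7]{DB}, obtained by taking $\alpha=1$ and $\tilde R=-I$ there. See also~\cite{DLPV}.

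\begin{theorem}\label{known}
Let $P(\lambda)$ be a tall polynomial of grade $k$ with $0<\normp{P}\le1$, and let $T(\lambda)$ be a pencil with $\normp{T-C_P}\le u<1/(2k^{3/2})$. Then $T(\lambda)$ is matched by a polynomial $R(\lambda)$ of the same size and grade as $P(\lambda)$ such that $\normp{R-P}\le(2k+3)u$.
\end{theorem}

\section{Trimming g-linearizations to a prescribed excess}

\subsection{Trimmed pencils and their error bounds}

Let $\Lambda(\lambda):=[I_n\ \lambda I_n\ \cdots\ \lambda^{k-1}I_n]^T$. The space $\LL_1(P)$ consists of the $km\times N$ pencils $L(\lambda)$ such that $L(\lambda)\Lambda(\lambda)=v\otimes P(\lambda)$ for some $v\in\C^k$. Consider the map
\begin{equation}\label{mult}
a(\lambda)\mapsto a(\lambda)\Lambda(\lambda)
\end{equation}
from the $1\times N$ pencils onto $\cV$. Its kernel has dimension $2N-K=(k-1)n$ and is therefore spanned by the rows of $B(\lambda)$. It takes the rows of $A(\lambda)$ to those of $P(\lambda)$. Hence every row of a pencil $L(\lambda)\in\LL_1(P)$ is a constant linear combination of rows of $C_P(\lambda)$. Consequently every trimmed pencil $DL(\lambda)$ with $N+p$ rows has the form
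\begin{equation}\label{trim}
GC_P(\lambda),\qquad G\in\C^{(N+p)\times(N+m-n)} .
\end{equation}
Conversely, $C_P(\lambda)$ is obtained from a g-linearization in $\LL_1(P)$ by deleting zero rows~\cite{DB}, so every pencil~\eqref{trim} arises by trimming.

\begin{definition}\label{bounddef}
Fix $m,n,k$. A function $\varphi:(0,u_0]\to(0,\infty)$ is an \emph{error bound for excess $p$} if, for every $m\times n$ polynomial $P(\lambda)$ with $\normp{P}=1$, there is a matrix $G$ as in~\eqref{trim} with $\|G\|_2\le1$ and the following property. For every $u\in(0,u_0]$, each pencil $T(\lambda)$ with $\normp{T-GC_P}\le u$ is matched by an $m\times n$ polynomial $Q(\lambda)$ with $\normp{Q-P}\le\varphi(u)$.
\end{definition}

\begin{remark}
As in~\cite{DLPV,DB}, the pencil is chosen first and the bound has to hold for all small perturbations. The scale is set by $\|G\|_2$, which is also the scale of the normwise rounding error in forming $GC_P(\lambda)$. Our upper bounds use matrices $G=S\oplus I$ for which $1\le\normp{GC_P}\le\sqrt{2N}$, so they apply equally to errors measured relative to the trimmed pencil. Our lower bounds will be proved for matrices $G$ of any norm, with $C_P(\lambda)$ perturbed \emph{before} it is multiplied by $G$.
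\end{remark}

\subsection{Two lemmas on the number of eigenvalues}

The first lemma shows that many eigenvalues force the coefficient matrix to have low rank. For pencils, this kind of rank condition underlies the method in~\cite{IM}.

\begin{lemma}\label{count}
Every polynomial $R(\lambda)$ satisfies $\nu(R)\le K-\rank\bR$.
\end{lemma}

\begin{proof}
Write $C_R(\lambda)=\lambda X+Y$. The properties of the map~\eqref{mult} give $\rank[X\ Y]=\rank\bR+(k-1)n$. So $[X\ Y]$ has nullity $K-\rank\bR$. This nullity is invariant under strict equivalence and additive over direct sums. The regular part of the Kronecker form of $C_R(\lambda)$ has order $\nu(R)$. It contributes a $\nu(R)\times2\nu(R)$ block, whose nullity is at least $\nu(R)$.
\end{proof}

\begin{lemma}\label{deflate}
Let $T(\lambda)$ be a pencil with $N$ columns and at least $N$ rows. Suppose that both of its coefficients map a subspace of dimension $j$ into one subspace of dimension at most $j$. Then $T(\lambda)$ is a limit of pencils with normal rank $N$ and at least $j$ eigenvalues.
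\end{lemma}

\begin{proof}
In suitable orthonormal bases $T=\left[\begin{smallmatrix}T_{11}&T_{12}\\0&T_{22}\end{smallmatrix}\right]$ with $T_{11}$ of size $j\times j$. Arbitrarily small changes make $T_{11}$ regular and give $T_{22}$ full column normal rank. Regard the entries as homogeneous linear forms in two variables. The number of eigenvalues is then the degree of the greatest common divisor of the $N\times N$ minors. Each of these minors is divisible by $\det T_{11}$, which has degree $j$.
\end{proof}

\section{Lower bounds on the excess}

Both examples in this section have $w+1\le m$ nonzero rows. In the proofs we discard the zero rows of the polynomial and the corresponding columns of $G$. Then $G$ has size $(N+p)\times(N+p+1)$. The only fact about $G$ that we use is that it has a nonzero null vector.

\subsection{Backward errors that do not tend to zero}

\begin{theorem}\label{low0}
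Let $p<\min\{m-n,p_0\}$. There is an $m\times n$ polynomial $P(\lambda)$ with $\normp{P}=1$ such that every pencil~\eqref{trim} is a limit of pencils $T(\lambda)$ with the following property. Each $m\times n$ polynomial $Q(\lambda)$ with $\nu(Q)=\nu(T)$ satisfies $\normp{Q-P}\ge(w+1)^{-1/2}$.
\end{theorem}

\begin{proof}
As $p+2\le k(n-1)$, there are integers $h_2,\dots,h_n\in[0,k]$ with sum $p+2$. Let the nonzero rows of $P(\lambda)$ be
\[
(w+1)^{-1/2}\lambda^le_a^T,\qquad 2\le a\le n,\quad k-h_a\le l\le k,
\]
where $e_a$ is the $a$-th column of $I_n$. There are $p+2+(n-1)=w+1$ such rows, and $\bP$ has $w+1$ singular values equal to $(w+1)^{-1/2}$.

After the zero rows are discarded, $P(\lambda)$ has one right minimal index, equal to $0$, and $p+2$ left minimal indices, all equal to $1$. By the Kronecker form, we may change bases so that
\[
C_P(\lambda)=C'(\lambda)\oplus\begin{bmatrix}\lambda I_{p+2}\\ I_{p+2}\end{bmatrix},
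\]
where $C'(\lambda)$ has size $(t-3)\times(t-2)$. Let $y=(y_0,y_1,y_2)$ be a nonzero null vector of $G$, partitioned like the rows. Choose a two-dimensional subspace $U\subset\C^{p+2}$ containing $y_1$ and $y_2$. Both coefficients of $C_P(\lambda)$ map $\C^{t-2}\oplus U$, which has dimension $t$, into $\C^{t-3}\oplus U\oplus U$. The latter space has dimension $t+1$ and contains $y$, so its image under $G$ has dimension at most $t$.

By Lemma~\ref{deflate}, $GC_P(\lambda)$ is a limit of pencils with at least $t$ eigenvalues. If $\nu(Q)\ge t$, then $\rank\bQ\le w$ by Lemma~\ref{count}. Hence $\normp{Q-P}\ge\sigma_{w+1}(\bP)=(w+1)^{-1/2}$.
\end{proof}

\subsection{Backward errors that are not proportional to the perturbation}

For $p\ge p_0$ no single polynomial will do, and we use a family with graded rows. A small example shows the mechanism.

\begin{example}
Let $k=3$, $n=1$, $m=3$ and $P(\lambda)=[\rho^2\lambda,\ \rho\lambda^2,\ \lambda^3]^T$ with $\rho>0$ small. Two generic combinations of the entries span the same space as
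\[
f_1=\lambda^3+c_1\rho^2\lambda,\qquad f_2=\rho\lambda^2+c_2\rho^2\lambda
\]
for some $c_1,c_2$. With $c=c_1+c_2^2$ and $g=\lambda^2+c_2\rho\lambda+c\rho^2$, we have
\[
f_1=(\lambda-c_2\rho)g+cc_2\rho^3,\qquad f_2=\rho g-c\rho^3 .
\]
So a perturbation of order $\rho^3$ gives $f_1$ and $f_2$ two common roots. By Lemma~\ref{count}, giving $P(\lambda)$ two eigenvalues requires a perturbation of norm at least $\rho^2$.
\end{example}

In general we must also deal with nongeneric combinations that vary with $\rho$ and involve the rows of $B(\lambda)$. In this subsection, rows and columns are indexed from $0$, and $W_i$ denotes row $i$ of a matrix $W$. The role of $g$ is taken by the pair $(W,J)$ in the next lemma, which is proved in the appendix.

\begin{lemma}\label{recur}
Let $j\le N$ and $j(n+1)\ge K$. Let $a\in\C^K$ satisfy $a_0=\dots=a_{j-2}=0$ and $a_{j-1}=1$. Arbitrarily close to $a$ there is a vector $a'$ for which there exist $W\in\C^{K\times j}$ and $J\in\C^{j\times j}$ with the following properties. The first $j$ rows of $W$ form $I_j$, the last column of $W$ is $a'$, and
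\[
W_{i+n}=W_iJ\qquad(0\le i<N).
\]
\end{lemma}

Assume that $p<\min\{m-n,p_1\}$, so that $t(n+1)\ge K$ by~\eqref{tform}. List the monomials in $\cV$ as $\mu_{ln+r}(\lambda):=\lambda^le_{r+1}^T$, where $0\le l\le k$, $0\le r<n$ and $e_1,\dots,e_n$ are the columns of $I_n$. For $0<\rho<1$, let $P_\rho(\lambda)$ be the $m\times n$ polynomial whose $w+1$ nonzero rows are
\begin{equation}\label{graded}
\omega_i\,\mu_i(\lambda),\qquad \omega_i:=\rho^{K-1-i},\qquad t-1\le i\le K-1 .
\end{equation}
The nonzero singular values of $\bP_\rho$ are $1,\rho,\dots,\rho^w$. Those of the leading coefficient of $P_\rho(\lambda)$ are $1,\rho,\dots,\rho^{n-1}$.

\begin{theorem}\label{low1}
Let $p<\min\{m-n,p_1\}$. For each $\rho\in(0,1)$, let $G_\rho$ be any matrix of the size in~\eqref{trim}. For every $\tau\in(0,1)$ there are $\rho\in(0,\tau)$, $\delta\in(0,1]$ and a pencil $\Delta(\lambda)$ with $\normp{\Delta}\le\tau\delta$ such that $G_\rho(C_{P_\rho}+\Delta)$ is a limit of pencils $T(\lambda)$ with the following property. Each $m\times n$ polynomial $Q(\lambda)$ with the same elementary divisors as $T(\lambda)$ satisfies $\normp{Q-P_\rho}\ge\delta$.
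\end{theorem}

\begin{proof}
Write $C_{P_\rho}(\lambda)=\lambda X+Y$. For $x\in\C^N$, the entries of $C_{P_\rho}(\lambda)x$ are
\begin{equation}\label{rows}
\begin{array}{lll}
\omega_ix_i&(t-1\le i<N)&\text{in the block }A(\lambda),\\
\lambda\omega_ix_{i-n}&(N\le i<K)&\text{in the block }A(\lambda),\\
\lambda x_{i-n}-x_i&(n\le i<N)&\text{in the block }B(\lambda).
\end{array}
\end{equation}
Let $y_\rho$ be a unit null vector of $G_\rho$, and let $\rho\to0$ along a sequence on which $y_\rho$ converges to a vector $y$. Write $y=(a,b)$, with $a_i$ and $b_i$ indexed like the rows of $A(\lambda)$ and $B(\lambda)$ in~\eqref{rows}. Put $a_i=0$ for $0\le i<t-1$ and $b_i=0$ for $0\le i<n$.

\medskip\noindent
\emph{Case 1: $a_i\ne0$ for some $i<N$.} Let $j-1$ be the least such index, so that $t\le j\le N$. Divide $y$ and all $y_\rho$ by $a_{j-1}$, so that $a_{j-1}=1$. Put $\delta:=\rho^{K-j}\le\rho$. Choose $a',W,J$ by Lemma~\ref{recur} with $\|a'-a\|_2\le\tau/2$. They do not depend on $\rho$. Define
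\[
\hat W_{ic}:=\rho^{i-c}W_{ic},\qquad \hat J_{ic}:=\rho^{n+i-c}J_{ic},\qquad f:=[0\ \cdots\ 0\ 1]\in\C^{1\times j}.
\]
The first $j$ rows of $\hat W$ form $I_j$, and $\hat W_{i+n}=\hat W_i\hat J$ for $i<N$. Since $\omega_i\hat W_{ic}=\delta\rho^{j-1-c}W_{ic}$ and $f=\hat W_{j-1}$, we also have
\begin{equation}\label{est}
\omega_i\hat W_i=\delta\big(a'_if+O(\rho)\big),\qquad f\hat J=\hat W_{j-1+n}=O(\rho).
\end{equation}
Let $V\in\C^{N\times j}$ have the rows $V_i:=\hat W_i-\delta b_if$, and set $F:=XV\hat J+YV$. By~\eqref{rows} and~\eqref{est}, the rows of $F$ are
\[
\begin{array}{rcll}
\omega_iV_i&=&\omega_i\hat W_i-\delta\omega_ib_if=\delta\big(a_i'f+O(\rho)\big)&(t-1\le i<N),\\[2pt]
\omega_iV_{i-n}\hat J&=&\omega_i\hat W_i-\delta\omega_ib_{i-n}f\hat J=\delta\big(a_i'f+O(\rho)\big)&(N\le i<K),\\[2pt]
V_{i-n}\hat J-V_i&=&\delta b_if-\delta b_{i-n}f\hat J=\delta\big(b_if+O(\rho)\big)&(n\le i<N).
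\end{array}
\]
In the first line we used $\omega_i\le\rho$. It follows that $\|F-\delta y_\rho f\|_F\le\delta(\tau/2+o(1))$.

The first $j$ rows of $V$ form $I_j+O(\delta)$. So for small $\rho$ the matrix $V$ has full column rank and $\|V^\dagger\|_2\le1+o(1)$. The constant pencil $\Delta:=-(F-\delta y_\rho f)V^\dagger$ therefore has norm at most $\tau\delta$ for small $\rho$, and
\[
G_\rho XV\hat J+G_\rho(Y+\Delta)V=\delta\,G_\rho y_\rho f=0 .
\]
Thus both coefficients of $G_\rho(C_{P_\rho}+\Delta)$ map the range of $V$ into the range of $G_\rho XV$. By Lemma~\ref{deflate}, this pencil is a limit of pencils with at least $j$ eigenvalues. If $\nu(Q)\ge j$, then $\rank\bQ\le K-j$ by Lemma~\ref{count}, and hence
\[
\normp{Q-P_\rho}\ge\sigma_{K-j+1}(\bP_\rho)=\rho^{K-j}=\delta .
\]

\medskip\noindent
\emph{Case 2: $a_i=0$ for all $i<N$.} If $a\neq0$, let $j-1$ be the least index with $a_{j-1}\ne0$. If $a=0$, let $j=K$. Then $N<j\le K$. Again put $\delta:=\rho^{K-j}$. Define $x\in\C^N$ by
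\[
x_{i-n}:=b_i\quad(n\le i<N),\qquad x_{i-n}:=a_i/\omega_i\quad(N\le i<K).
\]
By~\eqref{rows}, $Xx=y$. Moreover $\|x\|_2\ge c/\delta$, where $c=|a_{j-1}|$ if $a\ne0$ and $c=1$ if $a=0$.

Consider the coordinate vectors with indices $i-n$, $N\le i\le j-2$. They are orthogonal to $x$, and $X$ maps them to vectors of norm $\omega_i\le\rho\delta$. Let $V$ be the $N\times(j-N)$ matrix formed by these vectors followed by $x/\|x\|_2$. Its columns are orthonormal, and
\[
F:=XV-\big[\,0\ \cdots\ 0\ \ y_\rho/\|x\|_2\,\big]
\]
has norm $o(\delta)$. So $\Delta(\lambda):=-\lambda FV^*$ has norm at most $\tau\delta$ for small $\rho$. The leading coefficient of $G_\rho(C_{P_\rho}+\Delta)$ annihilates $V$. An arbitrarily small change in the constant coefficient now gives a pencil $T(\lambda)$ of normal rank $N$.

The number of infinite elementary divisors of a pencil or polynomial is its normal rank minus the rank of its leading coefficient. Hence $T(\lambda)$ has at least $j-N$ of them. If the same is true of $Q(\lambda)$, then the coefficient of $\lambda^k$ in $Q(\lambda)$ has rank at most $n-(j-N)=K-j$. Its distance from the leading coefficient of $P_\rho(\lambda)$ is then at least $\rho^{K-j}=\delta$.
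\end{proof}

\section{Recovery of a nearby polynomial after row compression}

For the upper bounds we take $G=S\oplus I_{(k-1)n}$, where $S\in\C^{w\times m}$ has orthonormal rows. Then $GC_P=C_{SP}$, and Theorem~\ref{known} converts a perturbation of this pencil into a perturbation $R(\lambda)$ of $SP(\lambda)$. In this section we develop the tools for passing from $R(\lambda)$ to a perturbation of $P(\lambda)$.

\subsection{A subspace that carries the eigenstructure}

Write $Q\preceq R$ if there is a constant $c$ such that $\|Q(\lambda)x\|_2\le c\|R(\lambda)x\|_2$ for all $\lambda\in\C$ and $x\in\C^n$. The two polynomials may have different numbers of rows.

\begin{lemma}\label{dom}
We have $Q\preceq R$ if and only if $Q=FR$ and $\rev_kQ=F'\rev_kR$ for some matrix polynomials $F,F'$. If $Q\preceq R\preceq Q$, then $Q(\lambda)$ and $R(\lambda)$ have the same elementary divisors and the same right null space.
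\end{lemma}

\begin{proof}
Given the two factorizations, the first yields the inequality for $|\lambda|\le1$ and the second for $|\lambda|\ge1$. Conversely, let $Q\preceq R$, and let $R=UDV$ be a Smith decomposition with invariant polynomials $d_1,\dots,d_r$. The columns $q_i$ of $QV^{-1}$ vanish for $i>r$. For $i\le r$ they satisfy $\|q_i(\lambda)\|_2\le c\|U(\lambda)\|_2|d_i(\lambda)|$, so $d_i$ divides $q_i$. Hence $Q=FR$ with $F$ polynomial. The same argument applies to the reversals, since $\rev_kQ\preceq\rev_kR$ by scaling and continuity.

If $Q\preceq R\preceq Q$, the factorizations show that the right null spaces coincide. By the Cauchy--Binet formula, so do the determinantal divisors of $Q$ and $R$, and those of their reversals.
\end{proof}

We associate with $R(\lambda)$ the subspaces
\[
\cM(R):=\{q\in\cV:q\preceq R\},\qquad
\cU(R):=\{s\in\C^K:\mathbf{q}s=0\text{ for all }q\in\cM(R)\}.
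\]
By construction,
\begin{equation}\label{annih}
Q\preceq R\iff\bQ\,\Pi_{\cU(R)}=0 .
\end{equation}

\begin{lemma}\label{lift}
Let $S\in\C^{w\times m}$ have orthonormal rows, let $R(\lambda)$ be $w\times n$, and put $\varepsilon:=\normp{R-SP}$ and $\Pi:=\Pi_{\cU(R)}$. Then $\|S\bP\Pi\|_F\le\varepsilon$. Moreover, there is an $m\times n$ polynomial $Q(\lambda)$ with the same elementary divisors and right null space as $R(\lambda)$ such that
\[
\normp{Q-P}\le\varepsilon+\sqrt K\,\|\bP\Pi\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\bE:=\bR-S\bP$. By~\eqref{annih}, $\bR\Pi=0$, so $S\bP\Pi=-\bE\Pi$. Define $\bQ:=(\bP+S^*\bE)(I-\Pi)$, which satisfies the stated bound. We have $S\bQ=\bR$, so $R\preceq Q$. We also have $\bQ\Pi=0$, so $Q\preceq R$. Lemma~\ref{dom} completes the proof.
\end{proof}

It remains to bound $\|\bP\Pi\|_2$ in terms of $\|S\bP\Pi\|_2$. This is not possible for all subspaces, but small subspaces of the form $\cU(R)$ are very special. Write $s\in\C^K$ as $(s_0,\dots,s_k)$ with $s_l\in\C^n$. For $1\le j\le k$, let
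\[
\Sigma_j:=\Big\{s\in\C^K:\ \sum_{c=0}^jg_cs_{l+c}=0\ \ (0\le l\le k-j)\ \text{ for some nonzero }g\in\C^{j+1}\Big\}.
\]

\begin{lemma}\label{small}
Let $j=\dim\cU(R)$.
\begin{itemize}
\item[(a)] $\nu(R)\le j$.
\item[(b)] If $\nrank R<n$, then $j\ge k+1$. If in addition $j=k+1$, then $\cU(R)=\C^{k+1}\otimes x$ for some unit vector $x\in\C^n$.
\item[(c)] If $1\le j\le k$, then $\cU(R)\subset\Sigma_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let the rows of $R'(\lambda)$ span $\cM(R)$. Then $R\preceq R'\preceq R$, so $\nu(R)=\nu(R')\le j$ by Lemmas~\ref{dom} and~\ref{count}.

(b) Let $x(\lambda)$ be a nonzero polynomial right null vector of $R(\lambda)$, with entries $x_a(\lambda)$. The linear map $q\mapsto qx$ on $\cV$ vanishes on $\cM(R)$, so its rank is at most $j$. Its image is $\sum_a\mathcal P_kx_a$, where $\mathcal P_k$ is the space of scalar polynomials of grade $k$. Hence $j\ge k+1$. If equality holds, the nonzero spaces $\mathcal P_kx_a$ coincide. The nonzero entries of $x(\lambda)$ then divide each other, so $x$ can be taken constant. Comparing dimensions gives $\cM(R)=\{q:qx=0\}$, whose annihilator is $\C^{k+1}\otimes x$.

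(c) By (a) and (b), $\nrank R=n$ and $\nu:=\nu(R)\le j$. Let $g$ be the product of the invariant polynomials of $R(\lambda)$. Up to a constant, $\rev_\nu g$ is the corresponding product for $\rev_kR(\lambda)$. By the Smith form, $gI_n$ and $(\rev_\nu g)I_n$ are polynomial left multiples of $R$ and $\rev_kR$, respectively. For $0\le l\le k-j$ we have $\rev_k(\lambda^lg)=\lambda^{k-\nu-l}\rev_\nu g$, so $\lambda^lgI_n\preceq R$ by Lemma~\ref{dom}. By~\eqref{annih}, every $s\in\cU(R)$ satisfies the equations defining $\Sigma_j$.
\end{proof}

\begin{lemma}\label{secant}
If $j\ge1$ and $j(n+1)<K$, then $\Sigma_j$ is an irreducible algebraic cone of dimension $j(n+1)$ and degree at most $\binom{K-jn}{j}$.
\end{lemma}

\begin{proof}
Put $h:=K-jn>j$. For each $g\ne0$ the $h$ defining equations are independent. So $\Sigma_j$ is the image of a vector bundle of rank $jn$ over the projective space $\PP^j$. It is therefore irreducible, of codimension at least $h-j$. It is also the set on which the $h\times(j+1)$ block Hankel matrix $[s_{l+c}]$ has rank at most $j$. For any $h\times(j+1)$ matrix of linear forms, this rank locus has codimension at most $h-j$. When equality holds, its degree is at most $\binom hj$ by the Thom--Porteous formula~\cite[Section 14.4]{Ful}.
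\end{proof}

\subsection{Random row compressions}

We use the following result of Beltr\'an and Pardo~\cite{BP}. Distance in complex projective space is the sine of the angle, and probability refers to the unitarily invariant measure.

\begin{theorem}\label{tube}
Let $Z\subset\PP^q$ be a projective variety, possibly singular, of pure codimension $r\ge1$, and let $0<\eta\le1$. A random point of $\PP^q$ lies at distance less than $\eta$ from $Z$ with probability at most $2\deg(Z)\,(\mathrm{e}q\eta/r)^{2r}$.
\end{theorem}

\begin{lemma}\label{avoid}
Let $V\subset\PP^{K-1}$ be a projective variety of pure dimension $d<w<K$, and put $r:=w-d$. Suppose that $\deg V\le K^{2r}$. Let $\Gamma\in\C^{w\times K}$ have independent standard complex Gaussian entries, and let $0<\eta\le1$. Then
\[
\Pr\big\{\|\Gamma y\|_2<\eta\|\Gamma\|_F\|y\|_2\ \text{ for some }y\in V\big\}\le2\big(\mathrm{e}K^{7/2}\eta\big)^{2r}.
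\]
\end{lemma}

\begin{proof}
The set $\mathcal I:=\{(y,\Gamma)\in V\times\PP^{wK-1}:\Gamma y=0\}$ is a projective bundle over $V$, of pure dimension $wK-1-r$. Let $Z$ be its projection to $\PP^{wK-1}$. For fixed $y\in V$, a generic $\Gamma$ with $\Gamma y=0$ annihilates no other point of $V$, since each such point imposes $w>d$ further independent conditions. Thus the projection is generically finite on each component of $\mathcal I$, and $Z$ has pure codimension $r$.

As $\mathcal I$ is cut out of $V\times\PP^{wK-1}$ by $w$ equations of bidegree $(1,1)$, the bihomogeneous B\'ezout theorem gives $\deg Z\le\binom wd\deg V\le K^{3r}$. For a unit vector $y$ representing a point of $V$, the matrix $\Gamma(I-yy^*)$ annihilates $y$ and lies at Frobenius distance $\|\Gamma y\|_2$ from $\Gamma$. So the event in question puts $\Gamma$ at projective distance less than $\eta$ from $Z$. Now apply Theorem~\ref{tube} with $q=wK-1\le K^2$.
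\end{proof}

\begin{theorem}\label{random}
Let $0<\vartheta<1$ and $\gamma:=8K^{9/2}/\sqrt\vartheta$. For every $m\times n$ polynomial $P(\lambda)$ there is a matrix $S\in\C^{w\times m}$ with orthonormal rows such that the following hold.
\begin{itemize}
\item[(a)] $\|P(\lambda)x\|_2\le\gamma\|SP(\lambda)x\|_2$ for all $\lambda\in\C$ and $x\in\C^n$.
\item[(b)] Every subspace $\cU\subset\C^K$ with $\dim\cU>t$ satisfies
\begin{equation}\label{keep}
\|\bP\Pi_\cU\|_2\le\gamma\|S\bP\Pi_\cU\|_2 .
\end{equation}
\item[(c)] If $p\ge p_1$, then~\eqref{keep} also holds for every $j$-dimensional subspace $\cU\subset\Sigma_j$ with $1\le j\le t$.
\end{itemize}
If $m\le K$, a uniformly distributed $S$ with orthonormal rows has these properties with probability at least $1-\vartheta$.
\end{theorem}

\begin{proof}
If $w=m$, any unitary $S$ will do. If $w\ge K$, choose $S$ to be isometric on the range of $\bP$. If $m>K>w$, a unitary transformation of the rows makes the last $m-K$ rows of $\bP$ zero, and these may be discarded. So assume that $w<m\le K$. Append zero rows to $\bP$ to obtain a $K\times K$ matrix $M$.

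\medskip\noindent
\emph{Step 1: the cones to be considered.} It suffices to prove~\eqref{keep} for all $j$-dimensional subspaces of $\Sigma$, where $(\Sigma,j)$ runs through
\[
(\Sigma_1,1),\qquad(\C^K,t+1),\qquad\text{and, if }p\ge p_1,\quad(\Sigma_j,j)\ \text{ for }2\le j\le t .
\]
Indeed, $(x,\lambda x,\dots,\lambda^kx)\in\Sigma_1$, which gives (a). In (b) we may replace $\cU$ by a subspace of dimension $t+1$ containing a vector at which $\|\bP\Pi_\cU\|_2$ is attained. There are at most $t+1\le K$ pairs in the list.

For each pair put $d:=\dim\Sigma-j$ and $r:=w-d$. We claim that
\begin{equation}\label{claim}
r\ge1\quad\text{and}\quad\deg\Sigma\le K^{2r}.
\end{equation}
For $(\C^K,t+1)$, both $r$ and the degree equal $1$. For $(\Sigma_1,1)$, Lemma~\ref{secant} gives $r=p$ and degree at most $N$. For the remaining pairs, \eqref{tform} gives $w>tn$, so that $r=w-jn>t-j\ge0$. The codimension of $\Sigma_j$ is $c:=K-j(n+1)=r+(t-j)\le2r$. Its degree is at most $\binom{c+j}{j}\le(j+1)^c\le K^{2r}$. This proves~\eqref{claim}.

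\medskip\noindent
\emph{Step 2: from subspaces to vectors.} Fix a pair $(\Sigma,j)$ and let $\Gamma$ be as in Lemma~\ref{avoid}. Call $\Gamma$ \emph{bad} if
\begin{equation}\label{bad}
\gamma\|\Gamma M\Pi_\cU\|_2<\|\Gamma\|_F\|M\Pi_\cU\|_2
\end{equation}
for some $j$-dimensional subspace $\cU\subset\Sigma$. We show that this has probability at most $\vartheta/K$. The strict inequality~\eqref{bad} persists under small changes in $M$, so by Fatou's lemma we may assume that $M$ is nonsingular.

Let $H\subset\C^K$ be a uniformly distributed subspace of codimension $j-1$, independent of $\Gamma$. Almost surely $M(\Sigma\cap H)$ defines a projective variety $V_H$ of pure dimension $d$ and degree at most $\deg\Sigma$.

Fix a bad $\Gamma$ and a subspace $\cU$ satisfying~\eqref{bad}. Let $v\in\cU$ be a unit right singular vector of $M\Pi_\cU$ for its largest singular value. Almost surely $\cU\cap H$ is a line, and by unitary invariance it is uniformly distributed in $\cU$. If $s$ is a unit vector on this line, then
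\[
\Pr\nolimits_H\Big\{|v^*s|^2\ge\frac1{2j}\Big\}=\Big(1-\frac1{2j}\Big)^{j-1}\ge\frac12 .
\]
On this event $\|Ms\|_2\ge\|M\Pi_\cU\|_2/\sqrt{2j}$. By~\eqref{bad}, the point $y=Ms$ of $V_H$ then satisfies
\[
\|\Gamma y\|_2<\eta\|\Gamma\|_F\|y\|_2,\qquad\eta:=\sqrt{2K}/\gamma .
\]
We have $(\mathrm{e}K^{7/2}\eta)^2=\mathrm{e}^2\vartheta/(32K)<1$. Fubini's theorem and Lemma~\ref{avoid} therefore give
\[
\frac12\Pr\{\Gamma\text{ is bad}\}\le2\big(\mathrm{e}K^{7/2}\eta\big)^{2r}\le\frac{\mathrm{e}^2\vartheta}{16K}<\frac{\vartheta}{2K}.
\]

\medskip\noindent
\emph{Step 3: orthonormalization.} With probability at least $1-\vartheta$, the matrix $\Gamma$ is bad for none of the pairs. Let $\Gamma_1$ consist of its first $m$ columns. Then $S:=(\Gamma_1\Gamma_1^*)^{-1/2}\Gamma_1$ is uniformly distributed among the matrices with orthonormal rows, and
\[
\|\Gamma M\Pi_\cU\|_2=\|\Gamma_1\bP\Pi_\cU\|_2\le\|\Gamma\|_F\|S\bP\Pi_\cU\|_2 .
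\]
So the failure of~\eqref{bad} implies~\eqref{keep}.
\end{proof}

\begin{remark}\label{single}
Part (a) holds already for $p=1$. It gives $SP\preceq P\preceq SP$, so $P(\lambda)$ matches the pencil $C_{SP}(\lambda)$, which then has only $kn+1$ rows. Further, if $R(\lambda_0)x=0$ with $x\neq0$, then $\|P(\lambda_0)x\|_2\le\gamma\|(R-SP)(\lambda_0)x\|_2$. It follows that $Q(\lambda_0)x=0$ for some $Q(\lambda)$ with $\normp{Q-P}\le\gamma\normp{R-SP}$. The lower bounds of the previous section arise because one polynomial must account for all the eigenvalues at once.
\end{remark}

\section{Global backward error analysis of trimmed pencils}

One more estimate is needed for the range $p_0\le p<p_1$, where Theorem~\ref{random}(c) is not available. Its proof represents $\cU(R)$ by an invariant pair, in the manner of~\cite{GLR}.

\begin{lemma}\label{holder}
Let $\normp{P}=1$, and let $S$ have orthonormal rows and satisfy Theorem~\ref{random}(a). Suppose that $\normp{R-SP}\le(2k+3)u$ with $0<u\le1$, and that $\dim\cU(R)\le k+1$. Then
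\[
\|\bP\Pi_{\cU(R)}\|_2\le c\,u^{1/(k+1)},
\]
where $c$ depends only on $k$, $n$ and $\gamma$.
\end{lemma}

\begin{proof}
We write $c$ for various constants of this kind. Let $j=\dim\cU(R)$, which we may take to be positive, and let $\Pi=\Pi_{\cU(R)}$. By Lemma~\ref{lift}, $\|S\bP\Pi\|_F\le cu$.

If $\nrank R<n$, then $\cU(R)=\C^{k+1}\otimes x$ by Lemma~\ref{small}(b). Integrating the square of the inequality in Theorem~\ref{random}(a) over the unit circle gives $\|\bP\Pi\|_F\le\gamma\|S\bP\Pi\|_F\le cu$.

Now let $\nrank R=n$. By Lemma~\ref{small}(a), $R(\lambda)$ has at most $k+1$ eigenvalues. So some $(k+2)$-th root of unity $\zeta$ has distance at least $\sin(\pi/(k+2))$ from all the finite ones. Apply the substitution $Q(\lambda)\mapsto\lambda^kQ(\zeta+1/\lambda)$ to all polynomials. It preserves $\preceq$ and Theorem~\ref{random}(a). It multiplies coefficient matrices on the right by one of $k+2$ fixed nonsingular matrices, and $\cU(R)$ by the inverse of that matrix. Hence $\normp{P}$, $\|\bP\Pi\|_2$ and $\|S\bP\Pi\|_2$ change by factors between $1/c$ and $c$. We may therefore assume that the leading coefficient of $R(\lambda)$ has full column rank and that its eigenvalues have modulus at most $c$.

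The inequality defining $q\preceq R$ is now automatic for large $|\lambda|$. So $\cM(R)$ consists of all $q\in\cV$ that are polynomial left multiples of $R(\lambda)$. Multiply the product of the invariant polynomials of $R(\lambda)$ by a power of $\lambda$ to obtain $g=\lambda^{k+1}+\sum_{l=0}^kg_l\lambda^l$. Then $|g_l|\le c$, and $gI_n$ is a polynomial left multiple of $R(\lambda)$. If $q\in\cM(R)$ has $q_k$ as its coefficient of $\lambda^k$, it follows that $\lambda q-gq_k\in\cM(R)$. Dually, $\cU(R)$ is invariant under
\[
\Theta:(s_0,\dots,s_k)\mapsto\Big(s_1,\dots,s_k,-\sum_{l=0}^kg_ls_l\Big).
\]
Let the columns of $W$ be an orthonormal basis of $\cU(R)$, and write $\Theta W=WJ$. Then $\|J\|_2\le c$, and the blocks of $W$ are $Z,ZJ,\dots,ZJ^k$ for some $Z\in\C^{n\times j}$. With $F:=\bP W=\sum_lA_lZJ^l$, we have
\[
P(\lambda)Z(\lambda I-J)^{-1}=F(\lambda I-J)^{-1}+\sum_{l=1}^kA_lZ(\lambda^lI-J^l)(\lambda I-J)^{-1}.
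\]
The last sum is a polynomial in $\lambda$, of norm at most $c$ for $|\lambda|\le\|J\|_2+1$. For such $\lambda$ outside the spectrum of $J$, Theorem~\ref{random}(a) and $\|SF\|_2\le cu$ give
\[
\|F(\lambda I-J)^{-1}\|_2\le cu\,\|(\lambda I-J)^{-1}\|_2+c .
\]
For $0<r\le1$, let $\mathcal C$ be the boundary of the union of the discs of radius $r$ about the eigenvalues of $J$. Its length is at most $2\pi jr$. By Cramer's rule, $\|(\lambda I-J)^{-1}\|_2\le cr^{-j}\le cr^{-k-1}$ on $\mathcal C$. Therefore
\[
\|\bP\Pi\|_2=\|F\|_2=\Big\|\frac1{2\pi\mathrm i}\oint_{\mathcal C}F(\lambda I-J)^{-1}\,d\lambda\Big\|_2\le c\,(ur^{-k}+r).
\]
Taking $r=u^{1/(k+1)}$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Consider complex $m\times n$ polynomials of grade $k\ge2$ with $m>n$. Let $1\le p\le m-n$, let $p_0,p_1$ be given by~\eqref{thresholds}, and let error bounds be understood as in Definition~\ref{bounddef}.
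\begin{itemize}
\item[(a)] There is an error bound $\varphi$ for excess $p$ with $\lim_{u\to0}\varphi(u)=0$ if and only if $p\ge\min\{m-n,p_0\}$. In that case one may take $\varphi(u)=c\,u^{1/(k+1)}$, with $c$ depending only on $k$ and $n$.
\item[(b)] There is an error bound $\varphi$ for excess $p$ with $\varphi(u)=O(u)$ as $u\to0$ if and only if $p\ge\min\{m-n,p_1\}$. In that case one may take $\varphi(u)=10(2k+3)(k+1)^5n^5u$.
\end{itemize}
The stated bounds are valid for $u<1/(2k^{3/2})$. Both conditions remain necessary if only the elementary divisors are required to match.
\end{theorem}

\begin{proof}
\emph{Necessity.} If $p<\min\{m-n,p_0\}$, then Theorem~\ref{low0} gives $\varphi(u)\ge(w+1)^{-1/2}$ for all $u$.

Let $p<\min\{m-n,p_1\}$ and let $\varphi$ be an error bound on $(0,u_0]$. Put $\beta:=\normp{P_\rho}\ge1$, and let $G$ be the matrix that Definition~\ref{bounddef} provides for $P=P_\rho/\beta$. Then $GC_P=G_\rho C_{P_\rho}$, where $G_\rho:=G(\beta^{-1}I_m\oplus I)$ has spectral norm at most $1$. Apply Theorem~\ref{low1} with $\tau<\min\{1,u_0\}/2$. The resulting $\rho$ is less than $1/2$, so $\beta\le2$. We obtain a pencil $T(\lambda)$ with $\normp{T-GC_P}\le u:=2\tau\delta$ such that every $Q(\lambda)$ with its elementary divisors satisfies $\normp{\beta Q-P_\rho}\ge\delta$. Hence
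\[
\varphi(u)\ge\frac\delta2=\frac{u}{4\tau},\qquad 0<u\le2\tau .
\]
As $\tau$ is arbitrarily small, $\limsup_{u\to0}\varphi(u)/u=\infty$. Neither argument used the minimal indices of $T(\lambda)$.

\medskip\noindent
\emph{Sufficiency.} For $p=m-n$, use Theorem~\ref{known}. Otherwise take $S$ from Theorem~\ref{random} with $\vartheta=0.81$, and put $G=S\oplus I_{(k-1)n}$. Let $\normp{T-GC_P}\le u<1/(2k^{3/2})$. By Theorem~\ref{known} applied to $SP(\lambda)$, the pencil $T(\lambda)$ is matched by some $R(\lambda)$ with $\varepsilon:=\normp{R-SP}\le(2k+3)u$. The polynomial $Q(\lambda)$ of Lemma~\ref{lift} then matches $T(\lambda)$ as well, and
\[
\normp{Q-P}\le\varepsilon+\sqrt K\,\|\bP\Pi_{\cU(R)}\|_2,\qquad\|S\bP\Pi_{\cU(R)}\|_2\le\varepsilon .
\]
Let $j=\dim\cU(R)$. If $j=0$ or $j>t$, then~\eqref{keep} holds for $\cU(R)$.

If $p\ge p_1$, then $t\le k$. So~\eqref{keep} also holds when $1\le j\le t$, by Lemma~\ref{small}(c) and Theorem~\ref{random}(c). Thus in all cases
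\[
\normp{Q-P}\le(1+\sqrt K\gamma)\,\varepsilon\le10(2k+3)K^5u .
\]
If only $p\ge p_0$, then $t\le k+1$, and the case $1\le j\le t$ is covered by Lemma~\ref{holder}.
\end{proof}

For $n=1$, the elementary divisors of $P(\lambda)$ describe the greatest common divisor of its entries, regarded as binary forms of degree $k$. In this case $p_1=\lceil k/2\rceil$, and we obtain a statement that makes no reference to pencils.

\begin{corollary}
Let $k\ge2$ and $2\le w<m$. The following holds if and only if $w\ge\lceil k/2\rceil+1$. There are $c,\varepsilon_0>0$ such that, for every vector $P$ of $m$ complex binary forms of degree $k$ with $\normp{P}=1$, some $S\in\C^{w\times m}$ with $\|S\|_2\le1$ has this property: whenever $\normp{R-SP}\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, the greatest common divisor of the entries of $R$ is that of the entries of some $Q$ with $\normp{Q-P}\le c\varepsilon$.
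\end{corollary}

\begin{proof}
Here $p=w-1$. If $p\ge p_1$, the passage from $R$ to $Q$ in the preceding proof gives the statement. Conversely, the statement and Theorem~\ref{known} give a linear error bound for excess $p<m-1$, with $G=S\oplus I_{k-1}$. Hence $p\ge p_1$ by Theorem~\ref{main}(b).
\end{proof}

\section{Conclusion}

For complex $m\times n$ polynomials of grade $k\ge2$ with $m>n$, we have determined how far a g-linearization in $\LL_1(P)$ can be trimmed. Among tall trimmed pencils, the elementary divisors and right minimal indices can be recovered with a uniformly proportional backward error, in the sense of Definition~\ref{bounddef}, from
\[
kn+\min\Big\{m-n,\ k(n-1)+\Big\lfloor\frac{k+1}{n+1}\Big\rfloor\Big\}
\]
rows and from no fewer. The size reached in~\cite{DB} is therefore optimal in this sense exactly when $m-n\le p_1$. A second threshold, $\min\{m-n,p_0\}$, is the excess below which the backward error need not tend to zero at all. Transposition gives the corresponding results for $m<n$ and the space $\LL_2(P)$ of~\cite{DB}.

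The thresholds are exact, but we do not claim that the exponent $1/(k+1)$ or the polynomial constant in Theorem~\ref{main} is best possible. The lower bounds concern the worst perturbation of a given norm. They do not say how often a particular algorithm produces such a perturbation.

\section{Appendix: Proof of Lemma~\ref{recur}}

We keep $a'_i=a_i$ for $i<j$ and look for a scalar recurrence of order $j$ whose coefficients have period $n$:
\begin{equation}\label{periodic}
a'_{i+j}=\sum_{c=0}^{j-1}\alpha_{i\bmod n,\,c}\;a'_{i+c},\qquad0\le i<K-j .
\end{equation}
Fix a residue $r\in\{0,\dots,n-1\}$. The equations with $i=r+ln$, $0\le l<h$, form a linear system in the $j$ unknowns $\alpha_{r,c}$. Their number satisfies $h\le\lceil(K-j)/n\rceil\le j$, because $K\le j(n+1)$. The columns $c=j-1-l'$, $0\le l'<h$, of this system have the determinant
\[
D_r(a'):=\det\big[a'_{j-1+r+ln-l'}\big]_{l,l'=0}^{h-1}.
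\]
We claim that $D_r$ is a nonzero polynomial in $a'_j,\dots,a'_{K-1}$. Substitute $a'_{j-1+d}=z^{d^2}$ for $d\ge0$, which is consistent with $a'_{j-1}=1$. A permutation $\pi$ contributes zero if $r+ln-\pi(l)<0$ for some $l$. Otherwise it contributes $\pm z^{E(\pi)}$, where
\[
E(\pi)=\sum_l\big(r+ln-\pi(l)\big)^2=\text{const}-2n\sum_l l\,\pi(l).
\]
The identity gives a nonzero contribution, and by the rearrangement inequality it is the only minimizer of $E$. This proves the claim.

Hence there is a vector $a'$ arbitrarily close to $a$ with $D_r(a')\ne0$ for all $r$. For this $a'$ each system has full row rank, so~\eqref{periodic} has a solution $(\alpha_{r,c})$.

Consider the infinite sequences that satisfy the recurrence with these coefficients for all $i\ge0$. They form a space of dimension $j$. Let the columns of $W^\infty$ be the basis of this space whose first $j$ rows form $I_j$. Since the coefficients have period $n$, the space is invariant under the shift by $n$ places. So there is a matrix $J$ with $W^\infty_{i+n}=W^\infty_iJ$ for all $i\ge0$. Let $W$ consist of the first $K$ rows of $W^\infty$. Its last column has the initial values $0,\dots,0,1$ and satisfies~\eqref{periodic}, so it equals $a'$. \hfill$\square$

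\end{document}
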